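# Optimal Gap-Dependent Dynamic Regret for Non-Stationary Dueling Bandits with General Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret in $K$-armed dueling bandits against an arbitrary sequence of arms fixed in advance. Preferences may be cyclic and may drift by $v$ per round. The worst-case rate is then $v^{1/3}T$, which is also the total error with which a mixed von Neumann winner can be estimated. We show that this estimation error need not be paid.

Define the *gap* $\sigma_t$ of the preference matrix at time $t$ as its distance to the matrices with more than one von Neumann winner. We give an algorithm that knows only $v$ and has expected dynamic regret
$$\tilde O\Big(\min\{\sigma_1^{-1},v^{-1/3}\}+\sum_{t\le T}\min\{v^{1/3},\,v/\sigma_t^2\}\Big),$$
where $\tilde O$ hides factors polynomial in $K$ and $\log T$. A matching lower bound holds at every scale of the gap. For fixed $K$ and $v=1/T$, the regret is polylogarithmic when the gap is bounded below. It is $\tilde O(T^{1/3})$ for every drift after one small random shift of the arms' strengths, and this is also tight. The algorithm plays strategies that are noisy but nearly unbiased. A comparator that sees all past duels can still force regret $\Omega(T^{2/3})$ near every matrix that has a positive gap and no Condorcet winner.

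## 1 Introduction

A dueling bandit learner picks two arms in each round and sees which one wins. Saha and Gupta [1] let the preference matrix change over time and defined dynamic regret against an arbitrary sequence of arms $j^T=(j_1,\dots,j_T)$. They state the rate $V_T^{1/3}T^{2/3}$ for preferences with total variation $V_T$. Their lower bound uses Condorcet winners whose margins vanish as $T$ grows. In ordinary bandits such near-ties are the only obstacle, and slowly drifting instances with a large gap are much easier.

General preferences seem to have a second obstacle. Without a Condorcet winner, the learner must approach a *von Neumann winner* [2], a distribution that no arm beats. Its weights move with the matrix. At speed $v$ they can be estimated only to accuracy $v^{1/3}$, even in rock–paper–scissors with large margins. Summing this error gives $v^{1/3}T$, the worst-case rate again.

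**Q.1:** *Does a cyclic preference matrix have a "gap" that makes it easier to track than the worst case?*

A drifting matrix will generally pass through near-ties, so we also ask:

**Q.2:** *Is the rate $V_T^{1/3}T^{2/3}$ typical of slow drift, or exceptional?*

**Problem definition (informal).** The matrices and the comparator sequence are fixed before play. The learner is given a nominal speed $v$ and minimizes its largest expected regret over all comparator sequences, however often they switch.

**Contributions.**

- For Q.1, we identify the gap and give an algorithm that pays $\tilde O(\min\{v^{1/3},v/\sigma_t^2\})$ per round, amortized, without knowing the gaps (Thm. 3.1). It applies to all preference matrices.
- For Q.2, a random shift of the arms' strengths improves the rate from $V^{1/3}T^{2/3}$ to $V^{2/3}T^{1/3}$, where $V=vT$ (Thm. 4.2).
- Both results are optimal for fixed $K$, up to logarithms (Thms. 5.1 and 5.2).
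- No analysis that bounds the duality gap of the learner's current strategy can give these rates (Thm. 5.3).

### 1.1 Related Works

Later work on non-stationary dueling bandits adapts to unknown changes of a Condorcet or Borda winner [3, 4, 5]. Gap-dependent bounds under a speed limit were obtained for two-armed bandits by Krishnamurthy and Gopalan [6]. Our bound is of the same kind. In all of these settings the target is a single arm, so there are no weights to track.

For general preferences, Saha and Krishnamurthy [7] bound the *best-response regret*, in which the comparator responds to the learner's current strategy. This is a cumulative duality gap. In fixed games, Hait et al. [8] obtain a duality gap of order $t^{-1/2}$, and Zhang [9] obtains the optimal $\tilde O(\sqrt{K/t})$. Jiang et al. [10] study this measure in changing games. We take the inverse-gap, or log-barrier, strategy from [7, 8]. Theorem 5.3 shows that their measure cannot fall below $v^{1/3}T$ on cyclic instances.

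Fast instance-dependent rates are known in *fixed* games for Nash regret [11, 12], for external regret under a pure equilibrium [13], and for the bias of an equilibrium estimate computed from free queries [14]. Here the game moves, every query is charged, and an error in one round cannot be cancelled in another.

Two other ideas are borrowed. Distance to ill-posedness is a standard condition measure [15]. Estimating the solution of a linear system with independent samples in each term of a Neumann series goes back to von Neumann and Ulam [16]. The new ingredients are the stability bound of Lemma 3.3 and a way to run this estimator on the learner's own duels under drift.

## 2 Problem Formulation

**Notations.** Let $\Delta_K$ be the simplex, with $K,T\ge2$. We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. The product $x\circ y$ and quotient $x/y$ of vectors are coordinatewise. Both $\tilde O$ and $\lesssim$ hide factors polynomial in $K$ and $\log T$.

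**Setting.** Preference matrices $P_1,\dots,P_T$, with $P_t(i,j)+P_t(j,i)=1$, are fixed in advance. Put $A_t(i,j)=2P_t(i,j)-1$, so $A_t$ is skew-symmetric. In round $t$ the learner picks $(k_{+1,t},k_{-1,t})$ and observes an outcome in $\{\pm1\}$ with mean $A_t(k_{+1,t},k_{-1,t})$.

**The gap.** For skew-symmetric $A$ and $y\in\Delta_K$, let $\mathrm{ex}(A,y)=\max_j(Ay)_j\ge0$. A *winner* of $A$ is a $p\in\Delta_K$ whose *slack* $s=-Ap$ is nonnegative. Necessarily $p\cdot s=0$. By Tucker's theorem [17], every skew-symmetric $A$ has a winner with $p+s>0$ in all coordinates. Define
$$\sigma(A)=\inf\{\|A'-A\|_{\max}:\ A'\text{ is real skew-symmetric and has more than one winner}\}.$$
This function is 1-Lipschitz, and $\sigma(A)\le\|A\|_{\max}$.

If $i$ is a Condorcet winner, then $\sigma(A)=\min_{j\ne i}A(i,j)$. Smaller perturbations keep $i$ a Condorcet winner, and erasing the smallest margin creates a second winner by Tucker's theorem.

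**Measures of Non-Stationarities.** Round $t$ is *$v$-slow* if $\|A_t-A_\tau\|_{\max}\le v(t-\tau)$ for all $\tau<t$. Let $N_v$ count the other rounds. The sequence has *speed at most $v$* if $N_v=0$. As in [1], $V_T=\sum_{t\ge2}\|P_t-P_{t-1}\|_{\max}$.

**Objective.** The dynamic regret of [1] is
$$\mathrm{DR}_T(j^T)=\frac14\sum_{t=1}^T\big(A_t(j_t,k_{+1,t})+A_t(j_t,k_{-1,t})\big).$$
Let $\mu_t$ be the average of the unconditional laws of the two arms played in round $t$. We study
$$R_T=\max_{j^T\in[K]^T}\mathbb E\,\mathrm{DR}_T(j^T)=\frac12\sum_t\mathrm{ex}(A_t,\mu_t).$$
The maximum covers every sequence of Condorcet or von Neumann winners.

For contrast, let $R_T^{\rm ad}=\frac12\mathbb E\sum_t\mathrm{ex}(A_t,p_t)$, where $p_t$ is the same average conditioned on the earlier duels and outcomes. This is the regret against a comparator that sees the past.

## 3 DeTrack and Dynamic Regret

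### 3.1 DeTrack Algorithm

Set $L=\ln(KT)$, $m=\lceil3L\rceil$, $B=m+1$, $\beta=10\sqrt L$ and $\theta=1/(100K^3)$. Time is divided into *steps* of $B$ rounds, labelled $0,\dots,m$. Label 0 feeds a pilot estimate. The other labels remove its bias.

**Centres.** The *$\varepsilon$-centre* of a skew-symmetric $\hat A$ is the positive vector $q\in\Delta_K$ with
$$\hat Aq+\varepsilon\mathbf 1/q=K\varepsilon\mathbf 1.\tag{1}$$
It exists and is unique (App. A.1). Given $\hat A$ and $\varepsilon$, put $D=\mathrm{diag}(q)$ and write $[X]=DXD/\varepsilon$ for any matrix $X$. Let $\Pi$ be the orthogonal projection onto $q^\perp$, and set
$$M=[\hat A],\qquad G=(I-\Pi M\Pi)^{-1}\Pi .$$
For a pair $e=(i,j)$ with $i<j$, let $E_e$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. Define
$$w(e)=q_iq_j,\qquad \kappa(e)=\|G[E_e]\|.$$
Thus $\kappa(e)$ measures the relative sensitivity of the centre to the entry $e$.

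**Windows.** In step $n$, each round is a *measurement* with probability $1/2$. Its arms are then drawn independently from a centre $q_n$, so it measures $e$ with probability $w_n(e)=q_n(i)q_n(j)$. Let $\xi_{n,k}(e)$ be the outcome for $i$ against $j$ if the round with label $k$ measures $e$, and $0$ otherwise.

A *window* for $e$ at step $n$ consists of the preceding $\ell$ steps. Its weight is $W=\sum_{n'}w_{n'}(e)$. We allow windows with $W\ge\beta^2$. Such a window has estimates $Y_k$, a noise radius $a$ and a drift radius $d$:
$$Y_k(e)=\frac1W\sum_{n'}\xi_{n',k}(e),\qquad a=\frac\beta{\sqrt W},\qquad d=2Bv\ell .$$
We also allow the empty window, with $Y_k(e)=0$, $a=0$ and $d=1$.

> **Algorithm 1: DeTrack.** Input: $v\in(0,1]$. In each step $n$:
>
> 1. **Pilot.** For each $e$, take a window minimizing $a+d$ and set $\hat A(e)=Y_0(e)$. Extend $\hat A$ skew-symmetrically.
> 2. **Certify.** Call $\varepsilon$ *certified* if, at the $\varepsilon$-centre of $\hat A$, every $e$ has a window with $d\,w(e)/\varepsilon\le\theta$ and $a\,\kappa(e)\le\theta$. Let $\varepsilon_n$ be the smallest certified value in $\{1/T,2/T,4/T,\dots\}$. Let $q_n$ be its centre, and fix a certifying window for each $e$.
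> 3. **Debias.** For $k=1,\dots,m$, let $\hat A_k(e)$ be $Y_k(e)$ on that window, clipped to $\hat A(e)\pm2(a+d)$. Extend $\hat A_k$ skew-symmetrically. Starting from $z_0=0$, compute
> $$z_k=G\,[\hat A_k-\hat A]\,(\mathbf 1+z_{k-1}).$$
> Put $x_n=q_n\circ(\mathbf 1+z_m)$.
> 4. **Play.** In each round, toss a fair coin. On heads, make a measurement from $q_n$. On tails, draw both arms from $2x_n-q_n$ and discard the outcome.

The choices in lines 1 and 2 depend only on label-0 measurements. Appendix A.1 shows that $2x_n-q_n\in\Delta_K$, so each arm played has conditional law $x_n$.

The vector $x_n$ is allowed to fluctuate around $q_n$, and it need not be an accurate estimate of a winner. However, it is linear in each of $m$ independent estimates. Its *mean* therefore follows a contracting iteration that contains no sampling noise.

### 3.2 Analysis: Dynamic Regret Guarantee

**Theorem 3.1 (Dynamic regret of DeTrack).** *Let $v\in(0,1]$ and $\lambda_t=\max\{\sigma(A_t),v^{1/3}\}$. For every sequence of preference matrices,*
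$$R_T[\mathrm{DeTrack}]\le N_v+\tilde O\Big(\frac1{\lambda_1}+\sum_{t=1}^T\frac v{\lambda_t^2}\Big).$$

The proof uses three lemmas, proved in Appendix A. Let $\mathcal F_n$ be generated by the label-0 measurements before step $n$. Appendix A.2 defines events $\mathcal E_n\in\mathcal F_n$ on which the pilot's noise radii are valid. Their intersection $\mathcal E$ has probability at least $1-1/T$.

**Lemma 3.2 (Debiasing).** *If $t$ is a $v$-slow round in step $n$, then on $\mathcal E_n$,*
$$\mathrm{ex}\big(A_t,\mathbb E[x_n\mid\mathcal F_n]\big)\le2K\varepsilon_n .$$

The next lemma says that the gap controls the relative sensitivity of every centre. This holds even when some weights are tiny and the corresponding entries are poorly estimated.

**Lemma 3.3 (Stability).** *Let $\sigma=\sigma(A)>0$ and $\varepsilon>0$. Suppose that, at the $\varepsilon$-centre of $\hat A$,*
$$|\hat A(e)-A(e)|\le\frac\sigma2+\frac{\varepsilon}{2Kw(e)}\qquad\text{for all }e.$$
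*Then $\kappa(e)\le24K/\sigma$ for all $e$.*

About $\sigma^{-2}$ measurements per pair therefore suffice. They take about $1/(\sigma^2w(e))$ steps to collect. The drift over that time is tolerated once $\varepsilon$ is about $v/\sigma^2$, whatever the value of $w(e)$.

**Lemma 3.4 (Total cost).** *Suppose $v\le(4B)^{-3/2}$. On $\mathcal E$, the sum of $\varepsilon_n$ over steps containing a $v$-slow round is $\tilde O(1/\lambda_1+\sum_tv/\lambda_t^2)$.*

## 4 Dynamic Regret below the Minimax Rate

### 4.1 Dynamic Regret under a Gap

**Corollary 4.1.** *DeTrack has the following guarantees, none of which requires knowing $\sigma$.*

1. *At speed at most $v$, where $v\ge T^{-3/2}$, we always have $R_T\lesssim v^{1/3}T$.*
2. *At speed at most $v$, with all gaps at least $\sigma$, we have $R_T\lesssim1/\sigma+vT/\sigma^2$.*
3. *For a constant matrix with gap $\sigma$, the input $v=T^{-3/2}$ gives $R_T\lesssim\min\{1/\sigma,\sqrt T\}$.*
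4. *Suppose $V_T\le V$, where $1\le V\le T$, and all gaps are at least $\sigma$. Even if the matrices jump, the input $v=\sqrt{V/T}$ gives $R_T\lesssim\sqrt{VT}/\sigma^2$.*

**Remark.** The tuning of DEX3.S in [1, Thm. 4.4] explores uniformly at a rate of order $(V_T/T)^{1/3}$. It therefore pays order $V_T^{1/3}T^{2/3}$ even when a Condorcet winner has a constant margin. We do not use that theorem. Its proof bounds the advantage of an arbitrary sequence over a fixed arm by the local variation, and this inequality can fail for a constant cyclic matrix.

### 4.2 Dynamic Regret under Generic Drift

For $h\in\mathbb R^K$, let $A^h(i,j)=A(i,j)+h_i-h_j$. This shifts the strength of each arm.

**Theorem 4.2 (Generic drift).** *Let $T^{-3/2}\le v\le1$ and $0<r\le1/2$. Let $(A_t)$ have speed at most $v$, with $\|A_t\|_{\max}\le1-2r$. Draw one vector $h$ uniformly from $[-r,r]^K$ and run DeTrack on $(A_t^h)$. Then*
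$$\mathbb E_h\,R_T=\tilde O\big(2^K\,v^{2/3}T/r\big).$$

The comparator may depend on $h$, and the algorithm knows neither $h$ nor $r$. Fix $K$ and $r$ and take $v=1/T$. By Markov's inequality, every drift has regret $\tilde O(T^{1/3})$ for 99% of the shifts. The support of the winner may change along the way. The proofs for this section are in Appendix B.

## 5 Lower Bound

The three results below hold for every algorithm, even one that knows the parameters in the statement. Throughout, $v\ge T^{-3/2}$ and $c>0$ is an absolute constant.

**Theorem 5.1 (Lower bound under a gap).** *Let $K\ge3$ and $v^{1/3}\le\lambda\le1/60$. Some sequence with speed at most $v$ and all gaps at least $\lambda$ has*
$$R_T\ge c\,(1/\lambda+vT/\lambda^2).$$

**Theorem 5.2 (Lower bound under generic drift).** *Let $v^{1/3}\le r\le1/16$. Some sequence satisfying the assumptions of Theorem 4.2 has $\mathbb E_hR_T\ge c\,v^{2/3}T/r$.*

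**Theorem 5.3 (Comparators that see the past).** *Suppose $\|A\|_{\max}\le1/2$, $\sigma(A)>0$, and $A$ has no Condorcet winner. There are $c_A,v_A>0$ such that, for $v\le v_A$, some sequence with speed at most $v$ stays within $v^{1/3}$ of $A$ and has*
$$R_T^{\rm ad}\ge c_A\,v^{1/3}T .$$

Take $v=1/T$ in Theorem 5.3. On the same family of sequences, DeTrack has polylogarithmic $R_T$, while every algorithm has worst-case $R_T^{\rm ad}=\Omega(T^{2/3})$.

All three proofs hide an independent sign in each short period. Theorem 5.1 uses a further observation. To follow a change $\delta$ in a cycle with margins of order $\lambda$, the law of play must move by order $\delta/\lambda$. In $\ell$ rounds it can move by only $O(\delta\sqrt\ell)$. Appendix C gives the details.

## 6 Discussions

Against a comparator sequence fixed in advance, a mixed winner can be tracked at the rate one expects for a best arm, once the gap is defined as the distance to non-uniqueness. The $v^{1/3}$ error of estimating its weights can be removed by debiasing. Our guarantees concern expected regret, as in the lower bounds of [1]. The realized regret also contains sampling fluctuations.

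**Future Works.** We have not optimized the dependence on $K$. It is a high-degree polynomial in Theorem 3.1 and exponential in Theorem 4.2. We do not determine the optimal dependence on $\sigma$ when the matrices can jump, or the cost of not knowing $v$. It would also be useful to know how much of the recent past must be hidden from the comparator for the fast rates to survive.

## References

[1] A. Saha and S. Gupta. Optimal and efficient dynamic regret algorithms for non-stationary dueling bandits. arXiv:2111.03917.

[2] M. Dudík, K. Hofmann, R. Schapire, A. Slivkins and M. Zoghi. Contextual dueling bandits. COLT, 2015.

[3] T. Kleine Buening and A. Saha. ANACONDA: An improved dynamic regret algorithm for adaptive non-stationary dueling bandits. arXiv:2210.14322.

[4] J. Suk and A. Agarwal. When can we track significant preference shifts in dueling bandits? arXiv:2302.06595.

[5] J. Suk and A. Agarwal. Non-stationary dueling bandits under a weighted Borda criterion. arXiv:2403.12950.

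[6] R. Krishnamurthy and A. Gopalan. On slowly-varying non-stationary bandits. Preprint, 2021.

[7] A. Saha and A. Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. arXiv:2111.12306.

[8] S. Hait, P. Li, H. Luo and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363.

[9] Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656.

[10] H. Jiang, Q. Cui, Z. Xiong, M. Fazel and S. Du. A black-box approach for non-stationary multi-agent reinforcement learning. arXiv:2306.07465.

[11] A. Maiti, K. Jamieson and L. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233.

[12] Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812.

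[13] S. Ito, H. Luo, T. Tsuchiya and Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. COLT, 2025.

[14] J. Jiang and M. Zhang. An LP-based approach for bilinear saddle point problem with instance-dependent guarantee and noisy feedback. Preprint, 2026.

[15] J. Renegar. Some perturbation theory for linear programming. Mathematical Programming, 1994.

[16] G. Forsythe and R. Leibler. Matrix inversion by a Monte Carlo method. Mathematical Tables and Other Aids to Computation, 1950.

[17] A. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, 1956.

[18] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

---

# Supplementary Material

## A Missing Details from the Regret Analysis of DeTrack (Section 3)

### A.1 The algorithm is well defined

By Brouwer's theorem, the continuous map
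$$y\mapsto\arg\max_{x\in\Delta_K}\Big\{x\cdot\hat Ay+\varepsilon\sum_j\ln x_j\Big\}$$
has a fixed point $q$. Its first-order condition is (1), where the constant $K\varepsilon$ is found by taking the inner product with $q$.

If $q$ and $q'$ are centres for $\varepsilon$ and $\varepsilon'$, skew-symmetry gives
$$\varepsilon\sum_j q'_j/q_j+\varepsilon'\sum_jq_j/q'_j=K(\varepsilon+\varepsilon').$$
For $\varepsilon'=\varepsilon$ this forces $q'=q$. For $\varepsilon'=\varepsilon/2$ it gives
$$q'\le\tfrac32Kq.\tag{2}$$

Equation (1) reads $M\mathbf 1=Kq-\mathbf 1$. For any $g$, the vector $z=Gg$ satisfies
$$z\cdot q=0,\qquad z-Mz-g\in\mathrm{span}(q).\tag{3}$$
Hence $\|z\|^2=z\cdot g$. It follows that $\|G\|\le1$ and $\kappa(e)\le w(e)/\varepsilon$.

The matrix $\Pi M\Pi$ is skew-symmetric and commutes with $\Pi$, so $G$ is normal. For every skew-symmetric $F$ we therefore have
$$\|FG\|=\|G^\top F\|=\|GF\|.\tag{4}$$

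Empty windows certify every $\varepsilon\ge1/\theta$, so $\varepsilon_n\le2/\theta$. A certifying window satisfies $(a+d)\kappa(e)\le2\theta$. Clipping thus ensures
$$\|G[\hat A_k-\hat A]\|\le2K^2\theta=1/(50K).$$
By induction, $\|z_k\|\le1/2$ always. Also $z_k\cdot q=0$, so $x_n$ and $2x_n-q_n$ belong to $\Delta_K$.

### A.2 Concentration

Freedman's inequality [18] applies to martingale differences bounded by 2. It states that their sum exceeds $x$, while their total conditional variance is at most $\omega$, with probability at most $\exp(-x^2/(2\omega+4x/3))$.

The variable $\xi_{n,k}(e)$ has conditional mean $w_n(e)A_\tau(e)$, where $\tau$ is its round. Its conditional variance is at most $w_n(e)$. For a nonempty window, let $\bar Y_k(e)$ be the corresponding weighted average of the values $A_\tau(e)$. For the empty window put $\bar Y_k(e)=0$.

Let $\mathcal E_n$ be the event that $|Y_0(e)-\bar Y_0(e)|\le a$ for all pairs and allowed windows at step $n$. Fix a pair and a window, and consider the case $W\in[\omega/2,\omega)$ with $\omega=2^i\beta^2$, $i\ge1$. Freedman's inequality with $x=\beta\sqrt{\omega/2}$ bounds the failure probability by $2e^{-15L}$. A union bound over pairs, steps, lengths and $i$ gives $\Pr(\mathcal E^c)\le1/T$.

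Generate the coin, measurement arms and measurement outcome of each round from a separate independent seed. The centres depend only on the seeds of label 0. Conditional on $\mathcal F_n$, the earlier measurements with labels $1,\dots,m$ are therefore independent across rounds, with fixed sampling probabilities. In particular, $\hat A_1,\dots,\hat A_m$ are conditionally independent. On the certifying windows,
$$\mathbb E[Y_k(e)\mid\mathcal F_n]=\bar Y_k(e),\qquad \Pr\big(|Y_k(e)-\bar Y_k(e)|>a\mid\mathcal F_n\big)\le2e^{-15L}.\tag{5}$$

Now let $t$ be a slow round in step $n$. Every window satisfies $|\bar Y_k(e)-A_t(e)|\le d$. On $\mathcal E_n$ we consequently have
$$|\hat A(e)-A_t(e)|\le\min_{\text{windows}}(a+d)\le1.\tag{6}$$

### A.3 Proof of Lemma 3.2

Condition on $\mathcal F_n$ and assume $\mathcal E_n$. Put $F=[A_t-\hat A]$ and $\bar F_k=\mathbb E[[\hat A_k-\hat A]\mid\mathcal F_n]$. By (4), (6) and certification,
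$$\|FG\|=\|GF\|\le K^2\theta\le1/4 .$$

By (6), clipping changes $Y_k(e)$ only on the exceptional event in (5). It then changes it by at most $T+2$. Since $w(e)/\varepsilon_n\le T$, clipping contributes at most $\theta$ to each entry of $\bar F_k-F$. Drift contributes at most $d\,w(e)/\varepsilon_n\le\theta$. Hence $\|\bar F_k-F\|\le2K\theta$.

Let $\bar z_k$ be the conditional mean of $z_k$. Put $g_0=0$ and $g_k=\bar F_k(\mathbf 1+\bar z_{k-1})$. Conditional independence gives $\bar z_k=Gg_k$. Define
$$\zeta_k=F(\mathbf 1+\bar z_k)-g_k,\qquad \eta_k=(\bar F_k-F)(\mathbf 1+\bar z_{k-1}).$$
Then $g_k-g_{k-1}=\zeta_{k-1}+\eta_k$, and so
$$\zeta_k=FG(\zeta_{k-1}+\eta_k)-\eta_k .$$
We have $\|\eta_k\|\le3K^{3/2}\theta\le1/50$ and $\|\zeta_0\|\le K^{3/2}T$. Therefore
$$\|\zeta_m\|\le4^{-m}K^{3/2}T+\tfrac53\cdot\tfrac1{50}\le\tfrac12 .$$

Write $z=\bar z_m$. By (3) and $M\mathbf 1=Kq-\mathbf 1$, there is a scalar $\nu$ such that
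$$[A_t](\mathbf 1+z)=(M+F)(\mathbf 1+z)=\nu q-(\mathbf 1-z)+\zeta_m.\tag{7}$$
Take the inner product with $\mathbf 1+z$. The left side vanishes by skew-symmetry, and $q\cdot(\mathbf 1+z)=1$. Thus
$$\nu=\sum_j(1-z_j^2)-\zeta_m\cdot(\mathbf 1+z)\le2K .$$
Every coordinate of $-(\mathbf 1-z)+\zeta_m$ is nonpositive. Coordinate $j$ of the left side of (7) equals $q_j\,(A_t\mathbb E[x_n\mid\mathcal F_n])_j/\varepsilon_n$. Dividing by $q_j/\varepsilon_n$ proves the lemma. ∎

### A.4 Proof of Lemma 3.3

By hypothesis, there is a skew-symmetric $A'$ with $\|A'-A\|_{\max}\le\sigma/2$ such that all entries of $R=[\hat A-A']$ are at most $1/(2K)$ in absolute value. Thus
$$\sigma(A')\ge\sigma/2,\qquad\|R\|\le1/2,\qquad\|R\mathbf 1\|_\infty\le1/2 .$$
Put $M'=[A']=M-R$. Let $p$ be the winner of $A'$ and $s$ its slack.

*Step 1: the exact winner is stable.* On the open ball of radius $\sigma(A')$ about $A'$, the winner is unique. It is continuous there, because its graph is closed and the simplex is compact. By Tucker's theorem, exactly one of the weight and the slack is positive in each coordinate. The support is therefore locally constant, and hence constant on the ball.

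Fix $h$ with $\|h\|_\infty\le\sigma/8$. The matrices $(A')^{\pm h}$ lie in this ball. Their winners $p^\pm$ and slacks $s^\pm$ satisfy
$$A'p^\pm\pm h\mp(h\cdot p^\pm)\mathbf 1=-s^\pm .\tag{8}$$
Averaging gives $A'\bar p-c_0\mathbf 1=-\bar s$ for a scalar $c_0$, where $\bar p=(p^++p^-)/2$ and $\bar s=(s^++s^-)/2$. These two vectors have disjoint supports. The inner product with $\bar p$ then gives $c_0=0$.

By uniqueness, $\bar p=p$ and $\bar s=s$. Since $p^\pm$ and $s^\pm$ are nonnegative, coordinatewise
$$|p^+-p|\le p,\qquad|s^+-s|\le s.\tag{9}$$

*Step 2: the winner and the centre are comparable.* Take the inner product of $M\mathbf 1=Kq-\mathbf 1$ with $p/q$. Since $p\cdot A'q=q\cdot s$,
$$\sum_j\frac{p_j}{q_j}+\frac{q\cdot s}\varepsilon=K-\frac pq\cdot R\mathbf 1\le K+\frac12\sum_j\frac{p_j}{q_j}.$$
The left side is therefore at most $2K$. Set $\alpha=(p^+-p)/q$ and $\gamma=q\circ(s^+-s)/\varepsilon$. By (9),
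$$\|\alpha\|+\|\gamma\|\le2K,\qquad\alpha\cdot\gamma=0,\qquad\alpha\cdot q=0 .$$

*Step 3: transfer to the centre.* Let $g=Dh/\varepsilon$ and $z=Gg$. Subtracting $A'p=-s$ from the plus case of (8) gives
$$M'\alpha+g+\gamma\in\mathrm{span}(q).\tag{10}$$
The inner product with $\alpha$ yields $\alpha\cdot g=0$. By (3), it follows that $\alpha\cdot Mz=\alpha\cdot z$. The inner product of (10) with $z$ now gives
$$\|z\|^2=z\cdot g=-z\cdot\gamma+\alpha\cdot M'z=-z\cdot\gamma+\alpha\cdot z-\alpha\cdot Rz .$$
Hence $\|z\|\le\|\gamma\|+\frac32\|\alpha\|\le3K$.

By homogeneity, $\|GDh\|/\varepsilon\le24K\|h\|_\infty/\sigma$ for every $h$. Apply this with $h=E_eDy$ for a unit vector $y$. Since $\|h\|_\infty\le1$, we obtain $\kappa(e)\le24K/\sigma$. ∎

### A.5 Proof of Lemma 3.4

Call a step slow if it contains a slow round, and choose one such round $t(n)$ in each slow step.

*Step 1: stretches.* We cover the slow steps by disjoint intervals, working backwards. Let $n^*$ be the last uncovered slow step, and put $\lambda=\lambda_{t(n^*)}$. The next *stretch* consists of the $\lfloor\lambda/(4Bv)\rfloor$ steps ending at $n^*$, truncated at step 1 if necessary. The assumption on $v$ makes this number at least 1.

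Let $H$ be the number of steps in the stretch. Every round $\tau\le t(n^*)$ in it satisfies $\|A_\tau-A_{t(n^*)}\|_{\max}\le\lambda/4$. We will prove that
$$\sum_{\text{slow }n\text{ in the stretch}}\varepsilon_n\lesssim\frac HT+\frac1\lambda+\frac{vH}{\lambda^2}.\tag{11}$$

This implies the lemma. At least $H$ rounds of the stretch have $\lambda_\tau\le5\lambda/4$, so the last term is at most a constant times the stretch's share of $\sum_tv/\lambda_t^2$. In an untruncated stretch, $H\ge\lambda/(8Bv)$, so the last term absorbs $1/\lambda$. At most one stretch is truncated. It contains round 1, so there $1/\lambda\le5/(4\lambda_1)$.

*Step 2: windows for the analysis.* Put $\rho=\theta\lambda/(48K)$ and $W^*=\beta^2/\rho^2\lesssim\lambda^{-2}$. Call the stretch *separated* if $\lambda=\sigma(A_{t(n^*)})$. Then $\sigma(A_{t(n)})\ge\lambda/2$ at each of its slow steps. Otherwise $\lambda=v^{1/3}$.

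For a pair $e$, let $C_n$ be its total weight in the earlier steps of the stretch. Choose a window and a number $\phi_n(e)$ as follows.

- If $C_n<\beta^2$, take the empty window and put $\phi_n(e)=1$.
- If $\beta^2\le C_n<W^*$, take all earlier steps of the stretch. Put $\phi_n(e)=a+d\le\beta/\sqrt{C_n}+\lambda/2$.
- If $C_n\ge W^*$, take the shortest window of weight at least $W^*$. It has $a\le\rho$. Put $\phi_n(e)=d$ in a separated stretch, and $\phi_n(e)=d+\rho$ otherwise.

*Step 3: a bound on $\varepsilon_n$.* At a slow step, we claim that
$$\varepsilon_n\le\frac1T+\frac{5K^2}\theta\max_e w_n(e)\phi_n(e).\tag{12}$$
If $\varepsilon_n>1/T$, then $\varepsilon=\varepsilon_n/2$ is not certified. Let $w$ and $\kappa$ refer to its centre. Suppose that $w(e)\phi_n(e)\le\theta\varepsilon$ for all $e$.

The chosen windows then satisfy the drift condition. They also satisfy the noise condition whenever $a\le\phi_n(e)$, because $\kappa(e)\le w(e)/\varepsilon$. The only remaining case is a separated stretch with $a\le\rho$. In such a stretch, (6) gives
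$$|\hat A(e)-A_{t(n)}(e)|\le\rho+\theta\varepsilon/w(e)\qquad\text{for every }e.$$
Lemma 3.3 applies and yields $\rho\,\kappa(e)\le48K\rho/\lambda=\theta$. So $\varepsilon$ is certified, a contradiction.

Some pair therefore has $w(e)\phi_n(e)>\theta\varepsilon$. By (2), $w(e)\le\frac94K^2w_n(e)$. This proves (12).

*Step 4: summation.* Fix $e$. Steps of the first two types contribute to $\sum_nw_n(e)\phi_n(e)$ at most
$$\beta^2+1+3\beta\sqrt{W^*+1}+\tfrac\lambda2(W^*+1)\lesssim1/\lambda .$$

For the third type, let $\ell_n$ be the window length. If step $n'$ belongs to the window of step $n$, minimality implies that the steps strictly between them have weight less than $W^*$. Thus the steps whose windows contain a given $n'$ have total weight at most $W^*+1$. Exchanging the order of summation gives
$$\sum_nw_n(e)\ell_n\le H(W^*+1).$$
The drift terms consequently sum to $\tilde O(vH/\lambda^2)$. In a stretch that is not separated, the extra terms sum to at most $\rho H\le\lambda H=vH/\lambda^2$. Summing (12) over steps and bounding the maximum by a sum over pairs proves (11). ∎

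### A.6 Proof of Theorem 3.1

If $v>(4B)^{-3/2}$, then $\sum_tv/\lambda_t^2\ge vT\gtrsim T$, and the claim is trivial. Assume otherwise.

Rounds that are not slow cost at most $N_v$ in total. A final incomplete step costs at most $B$. For a slow round $t$ in step $n$, we have $\mu_t=\mathbb Ex_n$. Convexity of $\mathrm{ex}(A_t,\cdot)$, Lemma 3.2 and $\varepsilon_n\le2/\theta$ give
$$\mathrm{ex}(A_t,\mu_t)\le2K\,\mathbb E[\varepsilon_n1_{\mathcal E}]+(1+4K/\theta)/T .$$
Each step has $B$ rounds, so Lemma 3.4 completes the proof. ∎

## B Missing Details from Section 4

### B.1 Proof of Corollary 4.1

Parts 1–3 follow by substitution in Theorem 3.1. For part 4 it suffices to show that $N_v\le2V_T/v$.

Take the last round $t$ that is not slow, and choose $\tau<t$ with $\|A_t-A_\tau\|_{\max}>v(t-\tau)$. Remove $(\tau,t]$ and repeat. The removed intervals are disjoint and cover all rounds that are not slow. Each has length less than $1/v$ times the variation of $(A_t)$ on it. The total variation of $(A_t)$ is $2V_T$. ∎

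### B.2 Proof of Theorem 4.2

We show that for every skew-symmetric $A$ and $x>0$,
$$\Pr_h\big(\sigma(A^h)<x\big)\le K^22^Kx/r.\tag{13}$$

First, a matrix with more than one winner has a winner whose weight and slack both vanish in some coordinate. To see this, take a Tucker winner $p$ with slack $s$, and another winner $p'$ with slack $s'$. Skew-symmetry gives $p\cdot s'+p'\cdot s=0$. Both terms are nonnegative, so both vanish. Thus $p'$ is supported on $I=\mathrm{supp}(p)$ and $s'$ on $I^c$. Move from $p$ along the line through $p'$ until the first positive weight or slack reaches zero. This must happen, since the line leaves the simplex.

Now suppose $\sigma(A^h)<x$. Some $A^h+X$ with $\|X\|_{\max}<x$ then has such a winner $p$, with slack $s$, set $I$ and vanishing coordinate $j$. We obtain
$$h+Xp=(h\cdot p)\mathbf 1-Ap-s .$$
Here $p$ sums to one and is supported on $I\setminus\{j\}$, while $s$ is supported on $I^c\setminus\{j\}$. For fixed $(I,j)$, the right side lies in a fixed affine subspace of dimension at most $1+(K-1)-1=K-1$.

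Thus $h$ is within $\ell_\infty$-distance $x$ of one of at most $K2^K$ fixed hyperplanes. For each hyperplane this has probability at most $Kx/r$. Indeed, condition on all coordinates of $h$ except the one where the normal vector is largest in absolute value. This proves (13).

Put $C=K^22^K/r$. Integrating (13) over $x\in[v^{1/3},1]$ gives
$$\mathbb E_h\lambda_t^{-2}\le1+2Cv^{-1/3},\qquad \mathbb E_h\lambda_1^{-1}\le1+C\ln(v^{-1/3}).$$
The shift does not change the speed, and $v^{2/3}T\ge1$. Theorem 3.1 now gives the result. ∎

## C Missing Details from the Lower Bound (Section 5)

**A common construction.** Given $A$ with $\|A\|_{\max}\le1/2$, let $A(x)$ add $x$ to the advantage of arm 1 over every other arm. Fix an integer $\ell$ with $4\ell\le T$ and $\delta:=v\ell\le1/4$.

Divide time into periods of $4\ell$ rounds, and choose a sign for each period. In its $i$-th round use $A(x)$ with
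$$x=\pm v\min\{i,\,4\ell-i,\,\ell\}.$$
Use $A$ in any leftover rounds. The speed is at most $v$. At least $T/4$ rounds are *plateau rounds*, in which $x=\pm\delta$.

Fix a plateau round and two sign sequences that differ only in its period. A duel in that period contributes at most $64\delta^2/7$ to the KL divergence between the two histories. Earlier duels contribute nothing. By Pinsker's inequality, the total variation distance between the histories satisfies
$$\mathrm{TV}\le5\delta\sqrt\ell.\tag{14}$$
The same bound holds for the two resulting laws of play $\mu^+$ and $\mu^-$.

Suppose that, for every such round and pair of sign sequences, the two exploitabilities sum to at least $\gamma$. Averaging over uniform signs then gives regret at least $\gamma T/16$. We use two inequalities to bound this sum.

*Inequality for a mixed winner.* Suppose $A(x)$ has a winner $p$ with $p_1,p_2\ge\pi$. For $y\in\Delta_K$, write $\chi=\mathrm{ex}(A(x),y)$. Since $p\cdot A(x)y\ge0$, both $(A(x)y)_1$ and $(A(x)y)_2$ lie in $[\chi-\chi/\pi,\chi]$. With $f(y)=(Ay)_1-(Ay)_2$, this gives
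$$|f(y)+x|\le\mathrm{ex}(A(x),y)/\pi.\tag{15}$$

*Inequality for a pure winner.* Suppose arm 1 beats every other arm by at least $\gamma$ in $A^+$. Suppose arm 2 is unbeaten in $A^-$ and beats arm 1 by at least $\gamma$. Then
$$\mathrm{ex}(A^+,\mu^+)+\mathrm{ex}(A^-,\mu^-)\ge\gamma(1-\mu^+_1)+\gamma\mu^-_1\ge\gamma(1-\mathrm{TV}).\tag{16}$$

Let $A^\circ$ be the matrix in which arms 1 and 2 tie, both beat all other arms by $1/4$, and the other arms tie.

### C.1 Proof of Theorem 5.1

Let $A(1,2)=A(2,3)=A(3,1)=4\lambda$. Let these three arms beat all others by $1/4$, and let the others tie. Choose $\ell=\lfloor(60\lambda)^{-2}\rfloor\ge1$. The assumptions give $4\ell\le T$ and $\delta\le\lambda$.

A matrix within $\lambda$ of any $A(x)$, $|x|\le\delta$, still has a strict three-cycle that beats all other arms. Its winner is unique. Hence all gaps are at least $\lambda$.

The winner of $A(x)$ has weights proportional to $(4\lambda,4\lambda-x,4\lambda+x)$ on the cycle. So (15) holds with $\pi=1/4$. The coefficients of $f$ lie in $[-8\lambda,4\lambda]$, and (14) gives
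$$|f(\mu^+)-f(\mu^-)|\le12\lambda\cdot5\delta\sqrt\ell\le\delta .$$
Applying (15) at $x=\pm\delta$, we obtain
$$\mathrm{ex}(A(\delta),\mu^+)+\mathrm{ex}(A(-\delta),\mu^-)\ge\delta/4 .$$
Some sign sequence therefore has $R_T\ge\delta T/64\ge c\,vT/\lambda^2$.

For the other term, use the two constant matrices $A^\circ(\pm\lambda)$. Both have gap $\lambda$. During the first $\ell$ rounds, the same KL computation gives $\mathrm{TV}\le5\lambda\sqrt\ell\le1/12$. By (16), one of them has $R_T\ge\lambda\ell/8\ge c/\lambda$. Taking the larger of the two lower bounds proves the theorem. ∎

### C.2 Proof of Theorem 5.2

Apply the construction to $A^\circ$ with $\ell=\lfloor(10v)^{-2/3}\rfloor$. Then $4\ell\le T$ and $c\,v^{1/3}\le\delta\le r$. Every shifted base matrix has entries of absolute value at most $3/8$. So (14) applies for each $h$ and gives $\mathrm{TV}\le1/2$.

With probability at least $c\delta/r$, we have $|h_1-h_2|\le\delta/2$. On that event, (16) applies in every plateau round with $\gamma=\delta/2$. The regret averaged over signs is then at least $\delta T/64$.

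Average over $h$ and exchange the two averages. Some fixed sign sequence satisfies $\mathbb E_hR_T\ge c\,\delta^2T/r$. This is the claimed bound after adjusting $c$. ∎

### C.3 Proof of Theorem 5.3

The winner of $A$ has at least two arms in its support. Otherwise Tucker's theorem would make it a Condorcet winner. Relabel two of these arms as 1 and 2. By continuity of the winner, there is $\pi>0$ such that (15) holds for all sufficiently small $|x|$.

Take $\ell=\lfloor(10v)^{-2/3}\rfloor$, with $v$ small enough in terms of $A$. Then $c\,v^{1/3}\le\delta\le v^{1/3}$. By (15), every $y\in\Delta_K$ satisfies
$$\mathrm{ex}(A(\delta),y)+\mathrm{ex}(A(-\delta),y)\ge2\pi\delta .$$
The conditional strategy $p_t$ is the same function of the history under both sign sequences. By (14), the two laws of the history have total variation distance at most $1/2$. Therefore
$$\mathbb E_+\,\mathrm{ex}(A(\delta),p_t)+\mathbb E_-\,\mathrm{ex}(A(-\delta),p_t)\ge\pi\delta .$$
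Averaging over signs gives a sequence with $R_T^{\rm ad}\ge\pi\delta T/16\ge c_Av^{1/3}T$. ∎
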